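# Geodesics in the Deep Linear Network by Symmetry: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a Deep Linear Network (DLN) induces a Riemannian metric on the invertible matrices. Chen [2025a,b] gave differential equations for its geodesics, and a closed formula when the singular vectors of the endpoints are related by a common rotation. The closed formula is false in that generality, as a $2\times2$ example shows. At every depth $N\ge2$, it gives a geodesic exactly when the endpoints $A,B$ are such that $A^TA$ and $B^TB$ commute. We prove all the valid cases in a few lines by averaging over sign changes, with no use of Riemannian submersions or horizontal spaces. One explicit variation refutes all the remaining cases. We also shorten the derivation of the general geodesic equations, which hold as stated.

# Chapter 1. Introduction

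## 1.1 Background

Splitting a square matrix into several trainable factors adds no new linear maps, but it changes the route taken by gradient descent. For balanced factors, the product obeys a closed evolution equation [Arora et al., 2018]. This equation is a gradient flow for a metric $g^N$ that depends on the depth $N$ [Bah et al., 2022]. Menon [2024] surveys the resulting geometry.

The geodesics of $g^N$ are the subject of Chapter 3 of the thesis of Chen [2025a] and of the subsequent preprint [Chen, 2025b]. There are two main results:

- a Hamiltonian system for all geodesics (Theorem 3.3.2 of the thesis);
- explicit geodesics for rotationally related endpoints (Theorem 3.4.2 of the thesis).

The second result has two parts. Part (1) provides a straight geodesic among the balanced factorizations, and part (2) asserts that its product is a geodesic of $g^N$. Chen's argument combines a criterion for balanced lines, the theorem that the product map is a Riemannian submersion [Menon and Yu, 2025], a basis of the horizontal space, and the projection theorem for horizontal geodesics. We know of no other proof and no earlier correction.

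The closest related work concerns positive definite matrices, on which $g^N$ restricts to a kernel metric in the sense of Hiai and Petz [2009]. For kernels built from means, Hiai and Petz [2012] considered power-mean curves between commuting matrices. Nakagawa [2026] showed that these curves need not be shortest paths when the eigenvalues are differently ordered. Our averaging step is the classical argument that fixed sets of isometries are totally geodesic [Kobayashi, 1958], in the variational form of Palais [1979]. We write it out in full.

### 1.1.1 Summary

**Part (2) of Chen's explicit theorem cannot be proved as stated, because it is false.** We prove every case of it that is true, together with the rest of the two results.

1. We give a counterexample that can be checked by hand (Example 3.2.1).
2. We derive the general geodesic equations at full strength (Theorem 3.3.1).
3. We prove part (1) at full strength, and part (2) under a commutation condition (Theorem 3.4.1). The proof uses only the definitions and the two identities (2.3) and (2.4).
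4. We show that part (2) fails whenever that condition fails (Theorem 3.5.2).

# Chapter 2. The Deep Linear Network

## 2.1 Preliminaries

Write $\mathbb M_d$ for the real $d\times d$ matrices. Its subsets of invertible, symmetric, positive definite and orthogonal matrices are $\mathfrak M_d$, $\mathrm{Symm}_d$, $\mathbb P_d$ and $O_d$. Let $\langle X,Y\rangle=\operatorname{Tr}(X^TY)$, with norm $\|\cdot\|$, and let $\circ$ be the entrywise product. In a singular value decomposition (SVD), we allow the singular values to appear in any order.

Fix a depth $N\ge2$; at depth one the metric below is Euclidean. The product map and the *balanced manifold* are

$$
\phi(W_N,\dots,W_1)=W_N\cdots W_1,\qquad
\mathcal M=\{\mathbf W\in\mathfrak M_d^N: W_{p+1}^TW_{p+1}=W_pW_p^T,\ 1\le p<N\}. \tag{2.1}
$$

The Euclidean metric of $\mathbb M_d^N$ induces a metric $\iota$ on $\mathcal M$.

## 2.2 Riemannian Geometry

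The DLN metric at $X\in\mathfrak M_d$ is

$$
\|Z\|_{g^N}^2=\langle Z,\mathcal A_{N,X}^{-1}(Z)\rangle,\qquad
\mathcal A_{N,X}(P)=\sum_{p=1}^N(XX^T)^{\frac{N-p}N}P\,(X^TX)^{\frac{p-1}N}. \tag{2.2}
$$

Two identities follow by substitution. First, for $U,V\in O_d$,

$$
\mathcal A_{N,UXV^T}(UPV^T)=U\mathcal A_{N,X}(P)V^T. \tag{2.3}
$$

Second, put $h_k(x,y)=\sum_{m=0}^{k-1}x^{k-1-m}y^m$, with $h_0=0$. If $C=\operatorname{diag}(c_1,\dots,c_d)$ has positive diagonal entries, then

$$
\mathcal A_{N,C^N}(P)_{ij}=h_N(c_i^2,c_j^2)\,P_{ij}. \tag{2.4}
$$

Together these give the known diagonalization of $\mathcal A_{N,X}$ [Menon, 2024], and show that it is symmetric and positive definite. By (2.3), every map $X\mapsto UXV^T$ is an isometry of $g^N$.

For the same $C$, the product rule gives

$$
\Big(\frac{d}{d\varepsilon}\Big|_{0}(C+\varepsilon Z)^k\Big)_{ij}=h_k(c_i,c_j)\,Z_{ij}. \tag{2.5}
$$

In particular, the bijection $C\mapsto C^N$ of $\mathbb P_d$ has an invertible differential everywhere. Hence the $N$th root and the metric $g^N$ are smooth.

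# Chapter 3. Geodesics

## 3.1 Background

**Definition 3.1.1** (Geodesic)**.** A path $X$ on $[0,1]$ is a *geodesic* of a metric $g$ if it is a critical point of the action

$$
\mathcal S[X]=\int_0^1\|\dot X\|_g^2\,dt
$$

among $C^1$ paths with the same endpoints.

On the open set $\mathfrak M_d$, this means that the linear functional

$$
\delta\mathcal S_X(Y)=\frac{d}{d\varepsilon}\Big|_0\mathcal S[X+\varepsilon Y]
$$

vanishes for every $C^1$ path $Y$ in $\mathbb M_d$ with $Y(0)=Y(1)=0$.

We recall two textbook facts. Geodesics have constant speed. Also, the geodesics of $g^N$ are exactly the $X$-components of the solutions of

$$
\dot X=\nabla_PH,\qquad \dot P=-\nabla_XH,\qquad H(X,P)=\tfrac12\langle P,\mathcal A_{N,X}(P)\rangle. \tag{3.1}
$$

This is the notion of geodesic characterized in [Chen, 2025b, Theorem 2.1]. Remark 3.5.4 discusses shortest paths.

## 3.2 A Counterexample in the Bures–Wasserstein Geometry

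For $N=2$ and $X\in\mathbb P_d$ we have $\mathcal A_{2,X}(P)=XP+PX$. On $\mathbb P_d$, the metric $g^2$ is therefore a constant multiple of the Bures–Wasserstein metric [Bhatia et al., 2019]. Any two positive definite matrices satisfy Chen's rotation hypothesis, and the proposed geodesic between them is $\gamma(t)=((1-t)A^{1/2}+tB^{1/2})^2$.

**Example 3.2.1.** Take

$$
A^{1/2}=\begin{pmatrix}3&0\\0&1\end{pmatrix},\qquad
B^{1/2}=\begin{pmatrix}3&1\\1&1\end{pmatrix},\qquad
\gamma(t)=\begin{pmatrix}9+t^2&4t\\4t&1+t^2\end{pmatrix}.
$$

At the two endpoints, the solutions of $\gamma P+P\gamma=\dot\gamma$ are

$$
P(0)=\frac25\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
P(1)=\frac16\begin{pmatrix}-1&4\\4&-5\end{pmatrix}.
$$

The squared speed $\langle P,\dot\gamma\rangle$ is $16/5$ at $t=0$ and $10/3$ at $t=1$. So $\gamma$ is not a geodesic.

Reparameterizing does not help. Orthogonal conjugations are isometries, so by Noether's theorem $\gamma P-P\gamma$ is conserved along any geodesic lying in $\mathbb P_d$. The ratio $(\gamma P-P\gamma)_{12}^2/\langle P,\dot\gamma\rangle$ does not depend on the parameterization, so it would have to be constant. Its endpoint values are $16/5$ and $32/15$.

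## 3.3 General Geodesic Equation

We start from the same Hamiltonian as Chen. Symmetry lets us differentiate it at a diagonal matrix, where (2.5) is enough.

**Theorem 3.3.1** (Geodesic Equations, Chen [2025a])**.** A path $X(t)$ in $\mathfrak M_d$ is a geodesic of $g^N$ if and only if, for some path $P(t)$,

$$
\dot X=\mathcal A_{N,X}(P),\qquad
\dot P=-U\sum_{p=1}^N\Big([F_{N-p}\circ M_{1,p}]\,\Sigma+\Sigma\,[F_{p-1}\circ M_{2,p}]\Big)V^T. \tag{3.2}
$$

Here $X=U\Sigma V^T$ is any SVD at the given time, $\tilde P=U^TPV$, and

$$
M_{1,p}=\tilde P\,\Sigma^{\frac{2(p-1)}N}\tilde P^T,\qquad
M_{2,p}=\tilde P^T\Sigma^{\frac{2(N-p)}N}\tilde P,\qquad
(F_k)_{ij}=\frac{\sigma_i^{2k/N}-\sigma_j^{2k/N}}{\sigma_i^2-\sigma_j^2}.
$$

The last quotient is replaced by its limit when $\sigma_i=\sigma_j$.

*Proof.* By (3.1), only $\nabla_XH$ needs computing. By (2.3), $\nabla_XH(X,P)=U\,\nabla_XH(\Sigma,\tilde P)\,V^T$, so we may take $U=V=I$.

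Write $S^{k/N}=(S^{1/N})^k$. By (2.5), the differential of this map at $S=\Sigma^2$ multiplies the $(i,j)$ entry by

$$
h_k(\sigma_i^{2/N},\sigma_j^{2/N})\big/h_N(\sigma_i^{2/N},\sigma_j^{2/N})=(F_k)_{ij}.
$$

For a fixed symmetric $M$, the derivative of $\frac12\langle M,(XX^T)^{k/N}\rangle$ at $X=\Sigma$ in the direction $Z$ is thus

$$
\tfrac12\langle F_k\circ M,\ Z\Sigma+\Sigma Z^T\rangle=\langle[F_k\circ M]\Sigma,\ Z\rangle.
$$

Transposing, the gradient of $\frac12\langle M,(X^TX)^{k/N}\rangle$ at $\Sigma$ is $\Sigma[F_k\circ M]$.

The $p$th term of $H$ contains a power of $XX^T$ and a power of $X^TX$. With the second held at its value at $\Sigma$, the term is $\frac12\langle M_{1,p},(XX^T)^{(N-p)/N}\rangle$. With the first held fixed, it is $\frac12\langle M_{2,p},(X^TX)^{(p-1)/N}\rangle$. The product rule gives (3.2). □

## 3.4 Explicit Geodesics

Let $A=U\Sigma V^T$ and $B=\tilde U\tilde\Sigma\tilde V^T$ be SVDs of invertible matrices. Assume Chen's hypothesis that $\tilde U=UQ$ and $\tilde V=VQ$ for some $Q\in O_d$. Define

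$$
C_0=\Sigma^{1/N},\qquad C_1=Q\tilde\Sigma^{1/N}Q^T,\qquad C(t)=(1-t)C_0+tC_1,
$$

and

$$
\mathbf W(t)=\big(UC(t),\,C(t),\,\dots,\,C(t),\,C(t)V^T\big),\qquad
\gamma(t)=\phi(\mathbf W(t))=U\,C(t)^N\,V^T. \tag{3.3}
$$

Then $\gamma(0)=A$ and $\gamma(1)=B$. Since $UC_1=\tilde U\tilde\Sigma^{1/N}Q^T$ and $C_1V^T=Q\tilde\Sigma^{1/N}\tilde V^T$, the path $\gamma$ is exactly the curve in [Chen, 2025a, Equation 3.76].

**Theorem 3.4.1** (Explicit Geodesics)**.**

1. The line $\mathbf W$ is a geodesic of $(\mathcal M,\iota)$ from a point of $\phi^{-1}(A)$ to a point of $\phi^{-1}(B)$.
2. If $C_0C_1=C_1C_0$, then $\gamma$ is a geodesic of $(\mathfrak M_d,g^N)$. Its length is $\sqrt N\,\|C_1-C_0\|$, the same as that of $\mathbf W$.

*Proof.* (1) The matrix $C(t)$ is positive definite, and both sides of each equation defining $\mathcal M$ equal $C(t)^2$. So $\mathbf W$ lies in $\mathcal M$. It minimizes the action among all paths in $\mathbb M_d^N$ with its endpoints, and hence among those in $\mathcal M$.

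(2) Choose $R\in O_d$ such that $R^TC_0R$ and $R^TC_1R$ are diagonal. After applying the isometry $X\mapsto(UR)^TX(VR)$, we may assume that $\gamma=C^N$ with $C(t)$ diagonal.

**Only diagonal variations matter.** For $D=\operatorname{diag}(\pm1,\dots,\pm1)$, the isometry $X\mapsto DXD$ fixes every point of $\gamma$. Hence $\delta\mathcal S_\gamma(Y)=\delta\mathcal S_\gamma(DYD)$. The average of $DYD$ over all $2^d$ choices of $D$ is the diagonal part of $Y$. By linearity, we may take $Y$ diagonal.

**Diagonal paths are Euclidean.** For small $\varepsilon$, write $\gamma+\varepsilon Y=K^N$, where $K(t)=\operatorname{diag}(k_i(t))$ is a positive diagonal path from $C_0$ to $C_1$. By (2.4),

$$
\mathcal S[\gamma+\varepsilon Y]=\int_0^1\sum_i\frac{(Nk_i^{N-1}\dot k_i)^2}{Nk_i^{2N-2}}\,dt
=N\int_0^1\|\dot K\|^2dt\ \ge\ N\|C_1-C_0\|^2.
$$

Equality holds at $\varepsilon=0$, where $K=C$. Therefore $\delta\mathcal S_\gamma(Y)=0$. At $\varepsilon=0$ the integrand is the constant $N\|C_1-C_0\|^2$, which gives the length. □

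**Corollary 3.4.1.1** (Diagonal Endpoints)**.** If $A$ and $B$ are diagonal with positive diagonal entries, then $((1-t)A^{1/N}+tB^{1/N})^N$ is a geodesic of $g^N$.

*Proof.* Take $U=V=Q=I$. □

**Remark 3.4.2.** We have $A^TA=VC_0^{2N}V^T$ and $B^TB=VC_1^{2N}V^T$. So $C_0$ and $C_1$ commute exactly when $A^TA$ and $B^TB$ do, and the condition does not depend on the chosen SVDs.

## 3.5 Necessity of the Commutation Condition

To treat the remaining endpoints, we compare the speed of $(C,\dots,C)$ with that of its product. For $C\in\mathbb P_d$ and $Z\in\mathrm{Symm}_d$, define

$$
\Delta(C,Z)=N\|Z\|^2-\Big\|\frac{d}{d\varepsilon}\Big|_0(C+\varepsilon Z)^N\Big\|_{g^N}^2, \tag{3.4}
$$

where the metric is evaluated at $C^N$. The calculation below is an instance of the change of variables for kernel metrics in [Hiai and Petz, 2009, Theorem 1.3].

**Lemma 3.5.1** (Loss of Speed)**.** If $CZ\ne ZC$, then $\Delta(C,Z)>0$. Moreover, for all $a>0$ and $b\in\mathbb R$,

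$$
\Delta(aC,\,aZ+bC)=a^2\Delta(C,Z).
$$

*Proof.* By (2.3), $\Delta$ is unchanged when both arguments are conjugated by the same orthogonal matrix. So take $C=\operatorname{diag}(c_i)$. Equations (2.4) and (2.5) give

$$
\Delta(C,Z)=\sum_{i,j}w(c_i,c_j)Z_{ij}^2,\qquad w(x,y)=N-\frac{h_N(x,y)^2}{h_N(x^2,y^2)}.
$$

Cauchy–Schwarz, applied to the $N\ge2$ monomials of $h_N(x,y)$, shows that $w(x,y)\ge0$, with equality exactly when $x=y$. Since $(CZ-ZC)_{ij}=(c_i-c_j)Z_{ij}$, the first claim follows. The second holds because $w(ax,ay)=w(x,y)$ and the diagonal entries of $Z$ have weight zero. □

**Theorem 3.5.2** (Converse)**.** In the setting of Section 3.4, if $C_0C_1\ne C_1C_0$, then $\gamma$ is not a geodesic of $(\mathfrak M_d,g^N)$.

*Proof.* By (2.3), we may take $U=V=I$. At every time,

$$
C\dot C-\dot CC=C_0C_1-C_1C_0\ne0,
$$

so $\Delta(C,\dot C)>0$. Put $f(t)=t(1-t)$ and $\gamma_\varepsilon=((1+\varepsilon f)C)^N$. This variation fixes the endpoints. By (3.4) and Lemma 3.5.1,

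$$
\mathcal S[\gamma_\varepsilon]=N\int_0^1\Big\|\dot C+\varepsilon\frac{d}{dt}(fC)\Big\|^2dt-\int_0^1(1+\varepsilon f)^2\Delta(C,\dot C)\,dt.
$$

The first integral has zero derivative at $\varepsilon=0$, because $\dot C$ is constant and $fC$ vanishes at both ends. Hence

$$
\frac{d}{d\varepsilon}\Big|_0\mathcal S[\gamma_\varepsilon]=-2\int_0^1f\,\Delta(C,\dot C)\,dt<0.
$$

So $\gamma$ is not a critical point of the action. □

**Remark 3.5.3** (The Gap in the Earlier Argument)**.** Equation 3.81 of [Chen, 2025a] and Lemma 3.11 of [Chen, 2025b] describe horizontal vectors using one coefficient matrix for all layers. This loses the dependence on the layer $s$ of the constants in Lemma 2.2.7 of the thesis.

The failure of horizontality can be seen directly. Take $U=V=I$, and let $\Omega=C_1C_0-C_0C_1$, which is skew-symmetric. The curve

$$
s\mapsto(C_0,\dots,C_0,\ C_0e^{-s\Omega},\ e^{s\Omega}C_0)
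$$

is balanced and has constant product, so its initial velocity is vertical. The inner product of that velocity with $\dot{\mathbf W}(0)$ is

$$
\langle C_1-C_0,\ \Omega C_0-C_0\Omega\rangle=\|\Omega\|^2.
$$

Thus $\mathbf W$ is not horizontal unless $C_0$ and $C_1$ commute.

**Remark 3.5.4** (Shortest Paths)**.** For $N\ge3$, "geodesic" cannot be replaced by "shortest path" in Theorem 3.4.1(2). We adapt the quarter-turn example of Nakagawa [2026]. Let $s=1/20$, $A=\operatorname{diag}(1,s^N)$ and $B=\operatorname{diag}(s^N,1)$. Then $\gamma$ has length $\sqrt{2N}(1-s)>2.3$.

Let $R_\theta$ be the rotation by $\theta$. The path $R_\theta AR_\theta^T$, for $0\le\theta\le\pi/2$, also joins $A$ to $B$. By (2.3) and (2.4), its squared speed is $2(1-s^N)^2/h_N(1,s^2)\le2$. Its length is therefore at most $\pi/\sqrt2<2.3$.

# Chapter 4. Conclusion and Discussion

For rotationally related endpoints, the line (3.3) is always a geodesic of the balanced manifold. Its product is a geodesic of $g^N$ exactly when $A^TA$ and $B^TB$ commute. The positive statement rests on two observations: sign changes eliminate off-diagonal variations, and $N$th roots make the metric on positive diagonal matrices Euclidean up to a constant factor.

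## 4.1 Open Problems

**Noncommuting Endpoints.** At depth two, a correct formula follows from known results. Reversing the order of summation in (2.2) shows that transposition is an isometry. Averaging $Y$ with $Y^T$, as in Theorem 3.4.1, then shows that geodesics of the restricted metric on $\mathbb P_d$ are geodesics in $\mathfrak M_d$. The Bures–Wasserstein geodesic between $S_0,S_1\in\mathbb P_d$ is

$$
S(t)=(1-t)^2S_0+t^2S_1+t(1-t)\big((S_0S_1)^{1/2}+(S_1S_0)^{1/2}\big)
$$

[Bhatia et al., 2019]. With $S_i=C_i^2$, the path $US(t)V^T$ is therefore a geodesic of $g^2$ from $A$ to $B$. For $N\ge3$ and noncommuting $C_0,C_1$, we have no closed formula.

**Minimality.** We have not determined exactly which of the geodesics in Theorem 3.4.1(2) are shortest paths.
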